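# Online Identification of High-Dimensional ARMA Models with Binary-Valued Observations under Arbitrary Bounded Inputs and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable ARMA models of arbitrary order observed through a binary sensor with a fixed threshold. Li, Wang, Guo and Zhao (2024) obtained the mean square rate $O(1/k)$ under persistent excitation and a small-gain inequality that confines the poles to a small disc. We give an online algorithm that needs neither condition and allows the input to be generated by feedback. Its error obeys a single finite-time bound, valid for every bounded input. For deterministic inputs, the error covariance is within a constant factor of the Cramér–Rao bound at every time, and attains that bound asymptotically however slowly the information diverges. Under arbitrary feedback, the Lai–Wei rate holds without a positive real condition. Under persistent excitation, in open or closed loop, the rate is $O(1/k)$ for any stable poles. The noise density is assumed locally Hölder continuous. Step $k$ takes $O(\ln^2 k)$ operations and three convex quadratic minimizations of fixed dimension.

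## 1 Introduction

Switching sensors and one-bit communication links report only whether a signal lies above a threshold. Recovering a dynamic model from such reports is a basic problem in the theory of set-valued systems (Wang et al., 2003, 2010). It is hardest when neither the threshold nor the input can be designed, as in a plant operating under feedback.

For finite impulse response (FIR) systems, and other regressions whose regressor is observed, the theory is well developed. Guo and Zhao (2013) introduced a recursive projection algorithm, and Wang et al. (2021) proved the rate $O(1/k)$ under persistent excitation. Zhang et al. (2022) weakened the excitation to the condition of Lai and Wei (1982). Let $\lambda_{\min}$ be the least eigenvalue of the regressor Gram matrix. For Gaussian noise, Zhang and Guo (2023) proved asymptotic normality when $\ln^2k=o(\lambda_{\min})$. They proved convergence of the covariance to the Cramér–Rao (CR) bound when $\lambda_{\min}$ grows at least like $k^\delta$, $\delta>1/2$. Both results also require the information matrix to concentrate. Li et al. (2026) attained the CR bound under persistent excitation without a prior bound on the parameter.

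In an ARMA model the regressor contains past outputs, which are hidden, so these results do not apply. Marelli et al. (2013) studied maximum likelihood estimation, computed by EM and quasi-Newton iterations. Yu et al. (2016) used adjustable quantizers, and Liu et al. (2025) treated output-error models with i.i.d. Gaussian inputs. Zhang and Guo (2024) estimated infinite impulse responses with regressors of growing length for adaptive tracking.

The closest work is Li et al. (2024), which extends the first-order analysis of Wang et al. (2023). Its Theorems 1 and 2 give mean square convergence and the rate $O(1/k)$ under persistent excitation and a small-gain inequality. That inequality forces every pole of a model of order $p$ to have modulus below $1/(3p)$; see Section 5.1. Attaining the CR bound is left there as an open problem.

We remove both conditions by using a different algorithm. The contributions are the following.

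i) We prove an error bound that holds at all times, for every stable model and every bounded input, with feedback allowed and no excitation assumed (Theorem 1). It gives the rate $O(1/k)$ of Li et al. (2024) without their small-gain inequality. It also gives the rate $O(1/\lambda_{\min})$, with no logarithmic factor, for every deterministic input, and the Lai–Wei rate in closed loop (Theorem 2).

ii) The algorithm reads each observation once and solves only convex problems. It rests on a predictor whose errors are summable to a power slightly above two, and on a parameter update that contracts globally in the norm defined by the data.

iii) The estimate is asymptotically efficient with no condition on how fast the information diverges (Theorem 3). For deterministic inputs, $\lambda_{\min}\to\infty$ is enough. This is weaker than the growth conditions quoted above for observed regressors.

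Section 2 states the model and Section 3 the algorithm. Section 4 contains the main results, Section 5 works out examples, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Problem formulation

For $k\ge1$, consider
$$
y_k=a_1y_{k-1}+\dots+a_py_{k-p}+b^Tv_k=\phi_k^T\theta,\qquad s_k=I_{\{y_k+d_k\le C\}}. \tag{1}
$$
Here $v_k\in\mathbb R^q$ is the observed input vector, $d_k$ is the noise and $C$ is a known threshold. We write $\phi_k=[y_{k-1},\dots,y_{k-p},v_k^T]^T$ and $\theta=[a_1,\dots,a_p,b^T]^T\in\mathbb R^n$, with $n=p+q$.

The model of Li et al. (2024) is the case $v_k=[u_k,\dots,u_{k-q+1}]^T$. We never use this shift structure, so systems with several inputs are included. The task is to estimate $\theta$ from $(v_i,s_i)_{i\le k}$.

Let $|\cdot|$ be the Euclidean norm, $\|\xi\|_R^2=\xi^TR\xi$, and $z$ the delay operator. For $\xi\in\mathbb R^n$ put $\alpha_\xi(z)=\sum_{j=1}^p\xi_jz^j$, and let $\beta_\xi$ be the row vector of the last $q$ entries of $\xi$. For a candidate parameter $\vartheta$, define the power series
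$$
D_\vartheta=1-\alpha_\vartheta,\qquad G_\vartheta=D_\vartheta^{-1}\beta_\vartheta,\qquad N_\vartheta(\xi)=\alpha_\xi G_\vartheta+\beta_\xi .
$$
Thus $G_\vartheta$ is the transfer function, and $N_\vartheta(\xi)$ is linear in $\xi$.

**Assumption 1.** The parameter $\theta$ lies in a known convex compact set $\Theta$. For a known $h\in(0,1)$, no $D_\vartheta$ with $\vartheta\in\Theta$ has a zero in $|z|<1/h$. We put $B=\max_{\vartheta\in\Theta}|\vartheta|$.

**Assumption 2.** For a filtration $\{\mathcal F_k\}$, the noise $d_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Its distribution function $F$ is known. The density $f$ is positive, and is Hölder continuous on bounded intervals with exponent $\eta\in(0,1]$.

**Assumption 3.** The input $v_k$ is $\mathcal F_{k-1}$-measurable, and $|v_k|\le M$ for a known $M$. The unknown initial values $y_0,\dots,y_{1-p}$ are $\mathcal F_0$-measurable and bounded by $M$ in absolute value.

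**Remark 1.** Assumption 1 corresponds to Assumptions 1 and 2 of Li et al. (2024), and $h$ may be arbitrarily close to $1$. Assumption 3 admits any bounded feedback law. Hölder continuity is stronger than the continuity assumed there, but it holds for Gaussian, logistic, Laplace and Student densities. Remark 4 treats merely continuous densities.

Throughout, $c$ denotes positive constants that depend only on $p,q,h,B,M,C,F,\eta$. They do not depend on $k$, on $\theta$ or on the input. Set
$$
K_1=(1-h)^{-p},\quad K_2=(1+h)^p,\quad Y=K_1BM\sqrt{p+1},\quad h_1=\frac{1+h}2,\quad L_k=\Big\lceil\frac{2\ln(k+1)}{\ln(1/h_1)}\Big\rceil,
$$
$$
\tau(y)=\frac{f(C-y)}{F(C-y)(1-F(C-y))},\qquad \rho(y)=f(C-y)\tau(y).
$$
Let $f_m,f_M$ be the minimum and maximum of $f(C-y)$ over $|y|\le Y$. Define $\rho_m,\rho_M$ in the same way from $\rho$.

For a scalar or row-valued series $G=\sum_{j\ge0}G_jz^j$, put
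$$
\|G\|_{\ell^1}=\sum_j|G_j|,\qquad \|G\|_*=\sum_jh_1^{-j}|G_j| .
$$
Both norms are submultiplicative. Filters act on sequences indexed by $i\ge1$ and extended by zero to $i\le0$. For row-valued $G$, define the response, the truncated response and the response norm by
$$
(Gv)_i=\sum_{j\ge0}G_jv_{i-j},\qquad G[i]=\sum_{j<L_i}G_jv_{i-j},\qquad \|G\|_k^2=\sum_{i=1}^k(Gv)_i^2 .
$$
Finally, let
$$
R_k=I+\sum_{i=1}^k\phi_i\phi_i^T,\qquad \psi_i=(D_\theta^{-1}\phi)_i,\qquad \mathcal I_k=\sum_{i=1}^k\rho(y_i)\psi_i\psi_i^T .
$$
For fixed inputs and initial values, $\psi_i=\partial y_i/\partial\theta$. Hence $\mathcal I_k$ is the conditional Fisher information, and $(E\mathcal I_k)^{-1}$ is the CR bound with the initial values regarded as known.

**Lemma 1.** Let $\vartheta,\vartheta'\in\Theta$ and $\xi\in\mathbb R^n$. Let $H$ be a scalar series and $G$ a row-valued series, both with finite $\|\cdot\|_*$.

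(a) We have $\|D_\vartheta^{-1}\|_{\ell^1}\le K_1$, $\|D_\vartheta\|_{\ell^1}\le K_2$, $\|D_\vartheta^{\pm1}\|_*\le c$ and $\|HG\|_k\le\|H\|_{\ell^1}\|G\|_k$.

(b) The following identities hold:
$$
D_{\vartheta'}(G_{\vartheta'}-G_\vartheta)=N_\vartheta(\vartheta'-\vartheta), \tag{2}
$$
$$
N_\vartheta(\xi)=N_\theta(\xi)+\alpha_\xi D_\vartheta^{-1}N_\theta(\vartheta-\theta). \tag{3}
$$

(c) For $i\ge1$, $|y_i|\le Y$ and $|G_\theta[i]|\le Y$. Moreover, $\sum_i|y_i-G_\theta[i]|\le c$ and
$$
\sum_i|G[i]-(Gv)_i|\le c\|G\|_*,\qquad \sum_i\big|(HN_\theta(\xi))[i]-(H\phi)_i^T\xi\big|\le c\|H\|_*|\xi| . \tag{4}
$$

(d) We have $\big|\|N_\theta(\xi)\|_k-\|\xi\|_{R_k}\big|\le c|\xi|$ and $c^{-1}\mathcal I_k\le R_k-I\le c\,\mathcal I_k$.

**Proof.** (a) Write $D_\vartheta=\prod_{l=1}^p(1-\lambda_lz)$ with $|\lambda_l|\le h$. The coefficients of $D_\vartheta$ and $D_\vartheta^{-1}$ are dominated by those of $(1+hz)^p$ and $(1-hz)^{-p}$. The last claim is Young's convolution inequality.

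(b) Since $D_{\vartheta'}=D_\vartheta-\alpha_{\vartheta'-\vartheta}$, the left side of (2) equals $\beta_{\vartheta'}-\beta_\vartheta+\alpha_{\vartheta'-\vartheta}G_\vartheta$. For (3), apply (2) to $N_\vartheta(\xi)-N_\theta(\xi)=\alpha_\xi(G_\vartheta-G_\theta)$.

(c) We have $y=D_\theta^{-1}(b^Tv+\iota)$, where $\iota_i=\sum_{j=i}^pa_jy_{i-j}$ vanishes for $i>p$. Also $|b^Tv_i+\iota_i|\le BM\sqrt{p+1}$. With (a), this gives both pointwise bounds and $\sum_i|y_i-(G_\theta v)_i|\le c$. Consequently
$$
\sum_i|(N_\theta(\xi)v)_i-\phi_i^T\xi|\le c|\xi| . \tag{5}
$$
The remaining claims follow from $|G[i]-(Gv)_i|\le Mh_1^{L_i}\|G\|_*\le M(i+1)^{-2}\|G\|_*$.

(d) The first claim follows from (5). The second follows from Young's inequality applied to $\psi=D_\theta^{-1}\phi$ and $\phi=D_\theta\psi$. ∎

## 3 Identification algorithm

The design constants are
$$
\gamma=\frac2{f_m},\qquad \kappa=\frac{\rho_m^2}{128\,\rho_M^2(K_1K_2)^4},
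$$
and the least integer $n_0\ge1$ such that the coefficients of $(1-hz)^{-p}$ of index at least $n_0$ sum to at most $\sqrt\kappa$. None of them depends on the excitation.

Choose any $\bar\theta_0\in\Theta$. At each time $k\ge1$, perform four steps. If a minimizer is not unique, take the one of least norm.

**Step 1 (output prediction).** Let $x_k=[v_k^T,\dots,v_{k-L_k+1}^T]^T$. The vector $\hat g$ and the matrix $P$ are initially empty. When lag $j\ge0$ first appears in $x_k$, append $q$ zeros to $\hat g_{k-1}$ and the diagonal block $(1-h_1)M^{-2}h_1^{2j}I_q$ to $P_{k-1}$. With the convention $0/0=0$, compute
$$
\begin{aligned}
\ell_k&=x_k^TP_{k-1}x_k,\qquad \mu_k=\ell_k^{\eta},\\
\hat y_k&=\max\{-Y,\min\{Y,x_k^T\hat g_{k-1}\}\},\\
g_k'&=\hat g_{k-1}+P_{k-1}x_k(\hat y_k-x_k^T\hat g_{k-1})/\ell_k,\\
P_k&=P_{k-1}-\frac{\mu_kP_{k-1}x_kx_k^TP_{k-1}}{1+\mu_k\ell_k},\\
\hat g_k&=g_k'+\gamma\mu_kP_kx_k\big(F(C-\hat y_k)-s_k\big).
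\end{aligned} \tag{6}
$$

**Step 2 (linearization).** Put
$$
\hat\rho_k=\rho(\hat y_k),\qquad w_k=\hat y_k+\frac{F(C-\hat y_k)-s_k}{f(C-\hat y_k)} .
$$
Update $\sum_{i\le k}\hat\rho_ix_ix_i^T$ and $\sum_{i\le k}\hat\rho_iw_ix_i$, padding earlier terms with zeros. These two arrays determine the functionals
$$
Q_k(G)=\sum_{i=1}^k\hat\rho_iG[i]^2,\qquad J_k(G)=Q_k(G)-2\sum_{i=1}^k\hat\rho_iw_iG[i].
$$

**Step 3 (global correction).** Write $\vartheta=\bar\theta_{k-1}$. Over $\xi_0,\dots,\xi_{n_0-1}\in\mathbb R^n$ with $\sum_j|\xi_j|^2\le(2BK_1)^2$, minimize
$$
J_k\Big(G_\vartheta+\sum_{j<n_0}z^jN_\vartheta(\xi_j)\Big)+\kappa\sum_{j<n_0}Q_k\big(N_\vartheta(\xi_j)\big). \tag{7}
$$
Let $\tilde G_k$ be the argument of $J_k$ at the minimizer, and set
$$
\bar\theta_k=\arg\min_{\vartheta'\in\Theta}Q_k\big(D_{\vartheta'}\tilde G_k-\beta_{\vartheta'}\big). \tag{8}
$$

**Step 4 (Gauss–Newton correction).** Output
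$$
\hat\theta_k=\arg\min_{\vartheta'\in\Theta}J_k\Big(G_{\bar\theta_k}+D_{\bar\theta_k}^{-1}N_{\bar\theta_k}(\vartheta'-\bar\theta_k)\Big). \tag{9}
$$

**Remark 2.** Only the first $L_k$ coefficients of each series enter the computation. Storage, the updates, and the formation of (7)–(9) therefore cost $O(\ln^2k)$ per step. The three objectives are convex quadratics in $nn_0$, $n$ and $n$ variables. Convexity of $\Theta$ matters only for computation: the proofs hold for any compact $\Theta$ and any measurable choice of minimizers.

**Remark 3.** Several ingredients come from earlier work.

- Recursion (6) is a quasi-Newton scheme of the type used by Hazan et al. (2007) and Zhang et al. (2022), with the closed-form projection of Luo et al. (2016).
- Bounding a Lyapunov function by means of vanishing weights is the idea of self-convergent weighted least squares (Guo, 1996). Our weights $\ell_k^\eta$ are those that arise in online Lewis weight sampling (Woodruff and Yasuda, 2022).
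- Linearizing about a preliminary estimate is used by Zhang and Guo (2023) and Li et al. (2026).
- Fitting a larger model and then reducing it goes back to Durbin (1960), and refiltering with the previous estimate to Steiglitz and McBride (1965). Step 4 is the classical one-step scoring correction.

## 4 Properties of the identification algorithm

Write $e_k=\hat\theta_k-\theta$ and $\varepsilon_k=F(C-y_k)-s_k$. Both $y_k$ and $\hat y_k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the variable $\varepsilon_k$ has mean zero and lies in an interval of length one.

For positive definite matrices we use the Thompson metric
$$
\operatorname{dist}(R,\Lambda)=\min\{t\ge0:\ e^{-t}\Lambda\le R\le e^t\Lambda\}.
$$
Given a deterministic sequence $\Lambda_1,\Lambda_2,\dots$ of positive definite $n\times n$ matrices, define
$$
\chi_k=\min_{m\ge1}\{\operatorname{dist}(R_k,\Lambda_m)+\ln m\}. \tag{10}
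$$
This measures how well $R_k$ can be guessed before the experiment. The sequence is used only in the analysis, and the constants $c$ do not depend on it.

**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $X_i\in\mathbb R^n$ be $\mathcal F_{i-1}$-measurable. Let $\zeta_i$ be $\mathcal F_i$-measurable with $E[e^{t\zeta_i}\mid\mathcal F_{i-1}]\le e^{\sigma^2t^2/2}$ for all real $t$. Let $V>0$ be deterministic and $V_k=V+\sum_{i\le k}X_iX_i^T$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\Big\|\sum_{i\le k}X_i\zeta_i\Big\|_{V_k^{-1}}^2\le\sigma^2\Big(\ln\frac{\det V_k}{\det V}+2\ln\frac1\delta\Big)\quad\text{for all }k .
$$

**Lemma 3.** Under Assumptions 1–3, there is a random variable $W\ge1$, with $P(W>c(1+x))\le e^{-x}$ for all $x\ge0$, such that
$$
\sum_{i=1}^\infty|\hat y_i-y_i|^{2+2\eta}\le cW^{1+\eta}. \tag{11}
$$
Moreover,
$$
w_i=G_\theta[i]+\frac{\varepsilon_i}{f(C-\hat y_i)}+r_i,\qquad |r_i|\le c,\qquad\sum_{i=1}^\infty r_i^2\le cW^{1+\eta}. \tag{12}
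$$

Appendix A proves this lemma. By (12), Steps 1 and 2 turn the binary sensor into a linear one, up to martingale noise and a disturbance of finite energy.

Define the linear functional $\mathcal E_k(G)=\sum_{i\le k}\hat\rho_iG[i](w_i-G_\theta[i])$. Expanding the square gives
$$
J_k(G)-J_k(G_\theta)=Q_k(G-G_\theta)-2\mathcal E_k(G-G_\theta). \tag{13}
$$

**Lemma 4.** Let Assumptions 1–3 hold and fix $\{\Lambda_m\}$. There is a random variable $\Xi\ge1$ with
$$
P\big(\Xi>c(1+x)^{1+\eta}\big)\le2e^{-x},\qquad x\ge0, \tag{14}
$$
for which the following holds with $\Gamma_k=(\chi_k+\Xi)^{1/2}$. Almost surely, for all $k$, all $\xi\in\mathbb R^n$ and all scalar series $H$ with $\|H\|_*<\infty$,
$$
|\mathcal E_k(HN_\theta(\xi))|\le c\,\Gamma_k\|H\|_*\|\xi\|_{R_k}. \tag{15}
$$

Appendix B proves this lemma.

**Theorem 1 (Error bound).** Let Assumptions 1–3 hold. For every deterministic sequence $\{\Lambda_m\}$ there is a random variable $\Xi$ satisfying (14) such that, almost surely,
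$$
\|\bar\theta_k-\theta\|_{R_k}^2+\|\hat\theta_k-\theta\|_{R_k}^2\le c\,(\chi_k+\Xi)\qquad\text{for all }k\ge1 . \tag{16}
$$

**Proof.** Take $\Xi$ from Lemma 4. Put $T_k=\|N_\theta(\bar\theta_k-\theta)\|_k$ and $T_0=0$. Fix $k$, and write $\Gamma=\Gamma_k\ge1$ and $\|G\|_Q=Q_k(G)^{1/2}$. Every series in this proof has $\|\cdot\|_*\le c$, so (4) gives
$$
\sqrt{\rho_m}\,\|G\|_k-c\le\|G\|_Q\le\sqrt{\rho_M}\,\|G\|_k+c . \tag{17}
$$

Let $\vartheta\in\Theta$, $t=\|N_\theta(\vartheta-\theta)\|_k$ and $|\xi|\le c$. By (3), (17) and Lemma 1(a),(d),
$$
\|\xi\|_{R_k}\le c\big(\|N_\vartheta(\xi)\|_Q+t+1\big). \tag{18}
$$
Applying (15) to the two terms of (3) then gives, for $\|H\|_*\le c$,
$$
|\mathcal E_k(HN_\vartheta(\xi))|\le c\,\Gamma\big(\|N_\vartheta(\xi)\|_Q+t+1\big). \tag{19}
$$

*The fit (7).* Now take $\vartheta=\bar\theta_{k-1}$. Write $D_\theta^{-1}=\sum_j\pi_jz^j$, and compare the minimizer with $\xi_j^*=\pi_j(\theta-\vartheta)$, $j<n_0$. This point is feasible because $\sum_j\pi_j^2\le K_1^2$. Let $G^*$ be the corresponding argument of $J_k$. By (2),
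$$
G_\theta-G^*=\sum_{j\ge n_0}\pi_jz^jN_\vartheta(\theta-\vartheta),\qquad N_\vartheta(\theta-\vartheta)=-D_\theta D_\vartheta^{-1}N_\theta(\vartheta-\theta).
$$
Hence $\|N_\vartheta(\theta-\vartheta)\|_k\le K_1K_2t$. By the choice of $n_0$, also $\|G^*-G_\theta\|_k\le\sqrt\kappa\,K_1K_2t$.

Let $S^2$ and $S_*^2$ be the values of $\sum_jQ_k(N_\vartheta(\xi_j))$ at the minimizer and at $\xi^*$. By (17) and $K_1\ge1$, we have $S_*\le c(t+1)$ and
$$
\|G^*-G_\theta\|_Q^2+\kappa S_*^2\le4\kappa\rho_MK_1^4K_2^2\,t^2+c .
$$
Optimality and (13) give
$$
\|\tilde G_k-G_\theta\|_Q^2+\kappa S^2\le\|G^*-G_\theta\|_Q^2+\kappa S_*^2+2\mathcal E_k(\tilde G_k-G^*).
$$
The term $G_\vartheta$ cancels in $\tilde G_k-G^*$. Applying (19) with $H=z^j$, $j<n_0$, we get
$$
2|\mathcal E_k(\tilde G_k-G^*)|\le c\Gamma(S+t+1)\le\kappa S^2+c\Gamma t+c\Gamma^2 .
$$
Therefore
$$
\|\tilde G_k-G_\theta\|_Q^2\le4\kappa\rho_MK_1^4K_2^2\,t^2+c\Gamma t+c\Gamma^2 . \tag{20}
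$$

*The reduction (8).* For $\vartheta'\in\Theta$, (2) gives
$$
D_{\vartheta'}\tilde G_k-\beta_{\vartheta'}=D_{\vartheta'}(\tilde G_k-G_\theta)-N_\theta(\vartheta'-\theta).
$$
Comparing $\bar\theta_k$ with $\theta$ in (8), we obtain
$$
\|N_\theta(\bar\theta_k-\theta)\|_Q\le\|D_{\bar\theta_k}(\tilde G_k-G_\theta)\|_Q+\|D_\theta(\tilde G_k-G_\theta)\|_Q .
$$
By (17) and Lemma 1(a), it follows that $T_k\le2K_2\sqrt{\rho_M}\,\rho_m^{-1}\|\tilde G_k-G_\theta\|_Q+c$. Squaring and using (20) and the value of $\kappa$,
$$
T_k^2\le32\kappa(K_1K_2)^4\frac{\rho_M^2}{\rho_m^2}\,t^2+c\Gamma t+c\Gamma^2=\frac{t^2}4+c\Gamma t+c\Gamma^2\le\frac{t^2}2+c\Gamma^2 .
$$

*The recursion in time.* The sum defining $t^2$ is the sum defining $T_{k-1}^2$ plus one bounded term. Thus
$$
T_k^2\le\tfrac12T_{k-1}^2+c\Gamma_k^2 . \tag{21}
$$
Since $R_{i-1}\le R_i\le(1+|\phi_i|^2)R_{i-1}$, we have $\operatorname{dist}(R_i,R_{i-1})\le c$. The triangle inequality gives $\Gamma_i^2\le\Gamma_k^2+c(k-i)$ for $i\le k$. Iterating (21) yields
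$$
T_k^2\le c\sum_{i=1}^k2^{i-k}\Gamma_i^2\le c\Gamma_k^2 .
$$
By Lemma 1(d), this is the bound for $\bar\theta_k$.

*The correction (9).* Write $\bar\theta=\bar\theta_k$ and $\Delta=\hat\theta_k-\bar\theta$. Put
$$
G^+=G_{\bar\theta}+D_{\bar\theta}^{-1}N_{\bar\theta}(\Delta),\qquad X=\|G^+-G_\theta\|_Q .
$$
By (2) and $T_k\le c\Gamma$, we have $\|G_{\bar\theta}-G_\theta\|_Q\le c\Gamma$. Since $N_{\bar\theta}(\Delta)=D_{\bar\theta}(G^+-G_{\bar\theta})$, it follows that $\|N_{\bar\theta}(\Delta)\|_Q\le c(X+\Gamma)$.

Optimality gives $J_k(G^+)\le J_k(G_{\bar\theta})$. By (13), and (19) with $\vartheta=\bar\theta$,
$$
X^2\le c\Gamma^2+2\mathcal E_k\big(D_{\bar\theta}^{-1}N_{\bar\theta}(\Delta)\big)\le c\Gamma^2+c\Gamma X .
$$
Hence $X\le c\Gamma$, and (18) gives $\|\Delta\|_{R_k}\le c\Gamma$. This proves (16). ∎

Different choices of $\{\Lambda_m\}$ now give different rates for the same algorithm. Let $\underline\lambda_k$ and $\overline\lambda_k$ be the least and largest eigenvalues of $R_k$.

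**Theorem 2 (Convergence rate).** Let Assumptions 1–3 hold.

(a) *Arbitrary feedback.* Almost surely,
$$
|e_k|^2=O\left(\frac{1+\ln(\overline\lambda_k/\underline\lambda_k)+\ln(1+\ln\underline\lambda_k)}{\underline\lambda_k}\right).
$$
In particular, $\hat\theta_k\to\theta$ almost surely on the event that $\underline\lambda_k\to\infty$ and $\ln\overline\lambda_k=o(\underline\lambda_k)$.

(b) *Deterministic inputs.* If the inputs and initial values are deterministic, then for every $k$,
$$
E\{e_k^TR_ke_k\}\le c,\qquad E|e_k|^2\le c/\underline\lambda_k .
$$
Whenever $\mathcal I_k$ is nonsingular, $E\{e_ke_k^T\}\le c\,\mathcal I_k^{-1}$. Also, $e_k^TR_ke_k=O(1+\ln(1+\ln\overline\lambda_k))$ almost surely.

(c) *Persistent excitation, in open or closed loop.* Suppose that $R_k\ge\delta kI$ almost surely for all $k$, with a constant $\delta>0$. Then
$$
E|e_k|^2=O(1/k),\qquad |e_k|^2=O(\ln\ln k/k)\quad\text{a.s.}
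$$

**Proof.** By (14), each moment of $\Xi$ has a bound that does not depend on $\{\Lambda_m\}$. To bound a moment at time $k$, we may therefore let the sequence depend on $k$.

(a) Take $\Lambda_m=e^{m-1}I$ and use $m=1+\lfloor\ln\underline\lambda_k\rfloor$ in (10). This gives $\chi_k\le1+\ln(\overline\lambda_k/\underline\lambda_k)+\ln(1+\ln\underline\lambda_k)$.

(b) Here $R_k$ is deterministic. Taking $\Lambda_1=R_k$ gives $\chi_k=0$ and the first two bounds. By Lemma 1(d), $\mathcal I_k^{1/2}E\{e_ke_k^T\}\mathcal I_k^{1/2}$ has trace at most $c$, which gives the matrix bound.

For the almost sure bound, let $\Lambda_m$ be the first $R_i$ with $e^{m-1}\le\det R_i<e^m$, or $I$ if there is none. If $\det R_k$ lies in this range, the eigenvalues of $\Lambda_m^{-1}R_k$ are at least $1$ and have product below $e$. Hence $\chi_k\le1+\ln(1+\ln\det R_k)$.

(c) We have $\delta kI\le R_k\le ckI$. Taking $\Lambda_1=kI$ bounds $\chi_k$ independently of $k$, which gives the mean square rate. The almost sure rate follows from (a). ∎

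**Remark 4.** The excitation assumption of Li et al. (2024) implies the hypothesis of (c), by Lemma 3 of that paper.

Suppose that $f$ is only continuous, and run the algorithm with any $\eta\in(0,1]$. Hölder continuity is used only for the bound on $\sum_ir_i^2$ in (12). Without it, Appendix A still gives (11) and $|r_i|\le|y_i-G_\theta[i]|+c|\hat y_i-y_i|$. Hölder's inequality then yields $\sum_{i\le k}r_i^2\le cWk^{\eta/(1+\eta)}$. The proofs of Lemma 4 and Theorem 1 apply unchanged with $\Gamma_k^2=\chi_k+k^{\eta/(1+\eta)}\Xi$. So mean square convergence holds without the small-gain inequality in this case too, at the rate $O(k^{-1/(1+\eta)})$.

**Theorem 3 (Asymptotic efficiency).** Let Assumptions 1–3 hold, and let $\theta$ be an interior point of $\Theta$. Suppose there are deterministic symmetric matrices $\Sigma_k$ such that
$$
\lambda_{\min}(\Sigma_k)\to\infty,\qquad \Sigma_k^{-1/2}\mathcal I_k\Sigma_k^{-1/2}\to I\quad\text{in probability}. \tag{22}
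$$
Then $\Sigma_k^{1/2}e_k\to N(0,I)$ in distribution. If, in addition, $\operatorname{dist}(R_k,\Sigma_k)$ is bounded by a constant for all large $k$, then
$$
\Sigma_k^{1/2}E\{e_ke_k^T\}\Sigma_k^{1/2}\to I .
$$
In particular, for deterministic inputs and initial values, both conclusions hold with $\Sigma_k=\mathcal I_k$ as soon as $\underline\lambda_k\to\infty$.

**Proof.** By (22) and Lemma 1(d), $\operatorname{dist}(R_k,\Sigma_k)=O_P(1)$. At time $k$, apply Lemma 4 and Theorem 1 with $\Lambda_1=\Sigma_k$, and keep the notation $\bar\theta,\Delta,G^+$. Then $\Gamma_k$, $\|\bar\theta-\theta\|_{R_k}$ and $\|e_k\|_{R_k}$ are $O_P(1)$. Hence $\bar\theta-\theta$, $e_k$ and $\Delta$ tend to zero in probability.

Fix a unit vector $\mathbf u$ and put $\xi=\Sigma_k^{-1/2}\mathbf u$. Then $|\xi|\to0$ and $\|\xi\|_{R_k}=O_P(1)$. With probability tending to one, $\hat\theta_k$ is interior to $\Theta$. On that event, the first-order condition for (9) in the direction $\xi$ is
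$$
\langle\bar Z,G^+-G_\theta\rangle_Q=\mathcal E_k(\bar Z),\qquad\bar Z=D_{\bar\theta}^{-1}N_{\bar\theta}(\xi), \tag{23}
$$
where $\langle\cdot,\cdot\rangle_Q$ is the bilinear form of $Q_k$.

Put $H_0=D_{\bar\theta}^{-1}-D_\theta^{-1}$, so that $\|H_0\|_*\le c|\bar\theta-\theta|$. By (2) and (3),
$$
\begin{aligned}
\bar Z&=D_\theta^{-1}N_\theta(\xi)+H_0N_\theta(\xi)+\alpha_\xi D_{\bar\theta}^{-2}N_\theta(\bar\theta-\theta),\\
G^+-G_\theta&=D_\theta^{-1}N_\theta(e_k)+H_0N_\theta(e_k)+\alpha_\Delta D_{\bar\theta}^{-2}N_\theta(\bar\theta-\theta).
\end{aligned}
$$
In each line, the first term has $Q$-seminorm $O_P(1)$. The other two have the form $HN_\theta(\zeta)$ with $\|H\|_*=o_P(1)$ and $\|\zeta\|_{R_k}=O_P(1)$. By (4) and (15), both $\|\cdot\|_Q$ and $\mathcal E_k$ are $o_P(1)$ on such terms.

Let $\omega_i=\psi_i^T\xi$. We apply (4) to the first terms and use (12), so that (23) becomes
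$$
\sum_{i\le k}\hat\rho_i\omega_i\psi_i^Te_k=\sum_{i\le k}\omega_i\tau(\hat y_i)\varepsilon_i+\sum_{i\le k}\hat\rho_i\omega_ir_i+o_P(1). \tag{24}
$$
The $\omega_i$ are predictable, $\max_i|\omega_i|\le c|\xi|\to0$, and $\sum_{i\le k}\omega_i^2=O_P(1)$. For each fixed $i_0$, the last sum in (24) is bounded in absolute value by
$$
c\,i_0|\xi|+c\Big(\sum_{i\le k}\omega_i^2\Big)^{1/2}\Big(\sum_{i>i_0}r_i^2\Big)^{1/2}.
$$
Letting $k\to\infty$ and then $i_0\to\infty$ shows that this sum is $o_P(1)$.

The same splitting shows that $\sum_{i\le k}\omega_i^2\varrho_i^2=o_P(1)$ for every bounded sequence $\varrho_i$ tending to zero almost surely. By (11), this applies to $\rho(\hat y_i)-\rho(y_i)$ and to $\tau(\hat y_i)-\tau(y_i)$. On the left of (24), we may therefore replace $\hat\rho_i$ by $\rho(y_i)$, by the Cauchy–Schwarz inequality. On the right, we may replace $\tau(\hat y_i)$ by $\tau(y_i)$. Indeed, the difference is a martingale sum whose predictable variance is $o_P(1)$, so it is $o_P(1)$ by stopping and Chebyshev's inequality. We obtain
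$$
\mathbf u^T\Sigma_k^{-1/2}\mathcal I_ke_k=\sum_{i\le k}\omega_i\tau(y_i)\varepsilon_i+o_P(1).
$$

The summands are martingale differences bounded by $c|\xi|\to0$. Their conditional variances add up to $\mathbf u^T\Sigma_k^{-1/2}\mathcal I_k\Sigma_k^{-1/2}\mathbf u$, which tends to $1$ in probability. Under these two conditions the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit $N(0,1)$. The Cramér–Wold device and (22) prove the first claim.

If $\operatorname{dist}(R_k,\Sigma_k)$ is bounded, then (14) and (16) bound $E(e_k^T\Sigma_ke_k)^2$ uniformly for large $k$. Uniform integrability gives the second claim. In the deterministic case, Lemma 1(d) verifies all the hypotheses with $\Sigma_k=\mathcal I_k$. ∎

**Remark 5.** The second part of (22) is the usual stability condition for asymptotic normality under feedback (Lai and Wei, 1982; Zhang and Guo, 2023; Li et al., 2026). Suppose it holds with $\Sigma_k=E\mathcal I_k$ and the excitation is persistent. Then $\operatorname{dist}(R_k,\Sigma_k)$ is bounded, so the CR bound is attained in closed loop.

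## 5 Examples

The following examples are analytical. No numerical experiments are reported.

### 5.1 The case with persistent excitation

In the notation of Li et al. (2024), their small-gain inequality (7) reads
$$
f_m\delta>\frac{f_M\sqrt{g(h)}\,M_2M}{1-h_1}(M_2+2M_1).
$$
There $M\ge1$, $0<h_1<1$, $f_m\le f_M$ and $g(h)\ge p^2h^2$. The constants $M_1$ and $M_2$ bound the true and predicted regressors. Both regressors have $u_k$ as a coordinate, so the excitation level satisfies $\delta\le\min(M_1,M_2)^2$. The inequality therefore implies $h<1/(3p)$.

This excludes the second simulation of that paper, where $a=-0.4$, $b=0.4$ and the input alternates between $5$ and $0$. For our algorithm, Theorems 2 and 3 give the rate $O(1/k)$ and the CR bound for this input whenever $|a|<1$, $b\ne0$ and $\theta$ is interior to $\Theta$.

### 5.2 The case with rare excitation

Let $y_k=ay_{k-1}+bu_k$, with $y_0=0$ and $b\ne0$. Let $u_k=1$, except that $u_k=0$ on an infinite set of nonconsecutive times not containing $1$. Let $n_k$ count these zeros up to time $k$.

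For $\xi=(\alpha,\beta)$ and $u_0=0$, filtering $\phi_i^T\xi$ by $D_\theta$ gives $\beta u_i+(\alpha b-\beta a)u_{i-1}$. Each zero, together with the following instant, contributes $\beta^2+(\alpha b-\beta a)^2$ to the energy of this signal. When $\beta+\alpha b-\beta a=0$, all other instants except the first contribute nothing. Hence $\underline\lambda_k$ has exact order $n_k$.

Thus $E|e_k|^2=O(1/n_k)$, and the CR bound is attained for interior $\theta$. This holds even if $n_k$ grows like $\ln\ln k$, where a bound of order $\ln k/\underline\lambda_k$ does not give consistency.

### 5.3 The case with unknown noise scale

Suppose that $d_k=\sigma d_k'$, where $d_k'$ satisfies Assumption 2 and $\sigma$ lies in a known compact subinterval of $(0,\infty)$. We use the familiar device of adding a constant regressor. The signal $y_k'=(y_k-C)/\sigma$ satisfies
$$
y_k'=\sum_{j=1}^pa_jy_{k-j}'+(b/\sigma)^Tv_k+b_0,\qquad b_0=-D_\theta(1)C/\sigma,\qquad s_k=I_{\{y_k'+d_k'\le0\}} .
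$$
This is model (1) with input $[v_k^T,1]^T$. Theorems 1–3 apply to $(a,b/\sigma,b_0)$, with $R_k$ and $\mathcal I_k$ formed from the enlarged regressor. If $C\neq0$, this parameter determines $(a,b,\sigma)$ smoothly, because $D_\theta(1)\ne0$.

## 6 Conclusions

Stable ARMA models of any order can be identified online from a fixed binary sensor without a small-gain condition or persistent excitation, and in the presence of feedback. One pathwise bound gives the open-loop and closed-loop rates. The same estimate attains the CR bound, which answers a question of Li et al. (2024).

Several questions remain. The memory grows like $\ln^2k$, whereas the algorithm of Li et al. (2024) uses constant memory. Our constants are not optimized and may grow exponentially with $p$. We have not shown that the term $\chi_k$ is necessary under feedback. For merely continuous densities, Remark 4 falls short of $O(1/k)$ by an arbitrarily small power of $k$.

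## Appendix

### A Proof of Lemma 3

Fix a horizon $K$ and pad every $x_k$, $k\le K$, with zeros to length $qL_K$. Recursion (6) is then a recursion of fixed dimension, with
$$
\hat g_0=0,\qquad P_0=\operatorname{diag}\big((1-h_1)M^{-2}h_1^{2j}I_q\big)_{j<L_K},\qquad P_k^{-1}=P_{k-1}^{-1}+\mu_kx_kx_k^T .
$$
The quantities $\ell_k,\mu_k,\hat y_k$ and all constants below do not depend on $K$.

*Summability of the weights.* Let $O=\operatorname{diag}\big((1-h_1)^{1/2}M^{-1}h_1^{j/2}I_q\big)$. Put $\check x_k=Ox_k$ and $\check P_k=O^{-1}P_kO^{-1}$. Then $|\check x_k|\le1$ and $\check P_k\le\check P_0=\operatorname{diag}(h_1^jI_q)\le I$. Since $\ell_k=\check x_k^T\check P_{k-1}\check x_k$, we have $\ell_k,\mu_k\le1$.

The map $P\mapsto\operatorname{tr}P^\eta$ is concave on positive definite matrices, with gradient $\eta P^{\eta-1}$. Hence
$$
\operatorname{tr}\check P_{k-1}^\eta-\operatorname{tr}\check P_k^\eta\ge\frac{\eta\mu_k\,\check x_k^T\check P_{k-1}^{1+\eta}\check x_k}{1+\mu_k\ell_k}\ge\frac\eta2\mu_k\ell_k^{1+\eta}=\frac\eta2\mu_k^2\ell_k .
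$$
The second inequality uses Jensen's inequality in an eigenbasis of $\check P_{k-1}$, together with $|\check x_k|\le1$. Summing gives
$$
\sum_k\mu_k^2\ell_k\le\frac{2q}{\eta(1-h_1^\eta)} . \tag{A.1}
$$

*A Lyapunov inequality.* Let $g$ stack the first $L_K$ coefficients of $G_\theta$, so that $x_k^Tg=G_\theta[k]$. Put
$$
V_k=\|\hat g_k-g\|_{P_k^{-1}}^2,\quad V_k'=\|g_k'-g\|_{P_{k-1}^{-1}}^2,\quad \tilde y_k=\hat y_k-G_\theta[k],\quad \delta_k=y_k-G_\theta[k].
$$
Then $V_0\le c\|G_\theta\|_*^2\le c$, and $\sum_k|\delta_k|\le c$ by Lemma 1(c).

The point $g_k'$ is the projection of $\hat g_{k-1}$, in the norm $\|\cdot\|_{P_{k-1}^{-1}}$, onto the slab $\{\zeta:|x_k^T\zeta|\le Y\}$. This slab contains $g$. Hence $V_k'\le V_{k-1}$. Also $\tilde y_k=x_k^T(g_k'-g)$.

By the mean value theorem,
$$
\nu_k:=F(C-\hat y_k)-s_k=f_k(y_k-\hat y_k)+\varepsilon_k=-f_k(\tilde y_k-\delta_k)+\varepsilon_k, \tag{A.2}
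$$
where $f_k\in[f_m,f_M]$ is a value of $f$ between $C-y_k$ and $C-\hat y_k$. Expanding $V_k$ gives
$$
V_k=V_k'+\mu_k\tilde y_k^2+2\gamma\mu_k\tilde y_k\nu_k+\gamma^2\mu_k^2\nu_k^2\,x_k^TP_kx_k .
$$
We have $|\nu_k|\le1$, $x_k^TP_kx_k\le\ell_k$, $\gamma f_k\ge2$ and $-2\tilde y_k(\tilde y_k-\delta_k)\le-\tilde y_k^2+\delta_k^2$. Therefore
$$
V_k\le V_{k-1}-\mu_k\tilde y_k^2+2\gamma\mu_k\tilde y_k\varepsilon_k+\gamma f_M\delta_k^2+\gamma^2\mu_k^2\ell_k .
$$
Summing and using (A.1), we obtain a constant $c_0\ge\max\{1,V_0\}$, independent of $K$, such that
$$
V_k+\frac12\sum_{i\le k}\mu_i\tilde y_i^2\le c_0+U_k,\qquad U_k=\sum_{i\le k}\Big(2\gamma\mu_i\tilde y_i\varepsilon_i-\frac12\mu_i\tilde y_i^2\Big). \tag{A.3}
$$

By Hoeffding's lemma and $\mu_i\le1$,
$$
E\big[e^{2\mu_i\tilde y_i\varepsilon_i/\gamma}\mid\mathcal F_{i-1}\big]\le e^{\mu_i\tilde y_i^2/(2\gamma^2)} .
$$
So $e^{U_k/\gamma^2}$ is a nonnegative supermartingale starting at $1$. Put $W=c_0+\sup_{k\ge0}U_k$. The maximal inequality gives $P(W>c_0+\gamma^2x)\le e^{-x}$.

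*Conclusion.* By the Cauchy–Schwarz inequality and (A.3), $\tilde y_k^2\le\ell_kV_k'\le\ell_kW$. Hence $|\tilde y_k|^{2\eta}\le\mu_kW^\eta$, and
$$
\sum_{k\le K}|\tilde y_k|^{2+2\eta}\le W^\eta\sum_{k\le K}\mu_k\tilde y_k^2\le2W^{1+\eta}.
$$
Letting $K\to\infty$ and using $\hat y_k-y_k=\tilde y_k-\delta_k$ proves (11).

Finally, (A.2) gives the representation in (12) with
$$
r_k=\delta_k+\Big(\frac{f_k}{f(C-\hat y_k)}-1\Big)(y_k-\hat y_k).
$$
Hölder continuity of $f$ yields $|r_k|\le|\delta_k|+c|\hat y_k-y_k|^{1+\eta}$. The bounds in (12) follow. ∎

### B Proof of Lemma 4

The residuals $w_i-G_\theta[i]$ are bounded by $c$. By (4), replacing $(HN_\theta(\xi))[i]$ with $(H\phi)_i^T\xi$ changes $\mathcal E_k(HN_\theta(\xi))$ by at most $c\|H\|_*|\xi|$. By (12), the resulting sum equals
$$
\sum_{j\ge0}H_j\,\xi^TM_{k,j}+\sum_{i\le k}\hat\rho_ir_i(H\phi)_i^T\xi,\qquad M_{k,j}=\sum_{j<i\le k}\phi_{i-j}\tau(\hat y_i)\varepsilon_i .
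$$
The Cauchy–Schwarz and Young inequalities give
$$
|\mathcal E_k(HN_\theta(\xi))|\le c\|H\|_*\|\xi\|_{R_k}\big(W^{(1+\eta)/2}+A_k\big),\qquad A_k=\sup_{j\ge0}h_1^j\|M_{k,j}\|_{R_k^{-1}} . \tag{B.1}
$$

We bound $A_k$ by a union bound over regularizing matrices. Related self-normalized bounds, involving the condition number and an iterated logarithm, appear in Whitehouse et al. (2023).

Fix $x\ge0$. For integers $j\ge0$ and $l,m\ge1$, apply Lemma 2 with
$$
X_i=\phi_{i-j}I_{\{i>j\}},\quad\zeta_i=\tau(\hat y_i)\varepsilon_i,\quad V=e^{-l}\Lambda_m,\quad\delta=\frac{e^{-x}}{8(j+1)^2l^2m^2}.
$$
By Hoeffding's lemma we may take $\sigma\le c$. Since $(\pi^2/6)^3<8$, all these bounds hold together with probability at least $1-e^{-x}$.

On that event, given $k$ and $m$, choose $l=\lfloor\operatorname{dist}(R_k,\Lambda_m)\rfloor+1$. Then $V\le R_k\le e^{2l}V$. Since $\sum_{i\le k}X_iX_i^T\le R_k$, the matrix $V_k$ of Lemma 2 satisfies $V_k\le2R_k\le2e^{2l}V$. Therefore
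$$
\|M_{k,j}\|_{R_k^{-1}}^2\le2\|M_{k,j}\|_{V_k^{-1}}^2\le c\big(1+\operatorname{dist}(R_k,\Lambda_m)+\ln m+\ln(j+1)+x\big).
$$
Minimize over $m$, multiply by $h_1^{2j}$ and take the supremum over $j$. For a constant $c_1$, this gives $A_k^2\le c_1(1+\chi_k+x)$ for all $k$, with probability at least $1-e^{-x}$.

Thus $W'=\sup_k(A_k^2/c_1-1-\chi_k)^+$ satisfies $P(W'>x)\le e^{-x}$. With $\Xi=W^{1+\eta}+W'$, the tail bound (14) holds, and (B.1) gives (15). ∎
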